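# Limits of Exact Semidefinite Representation over Truncated Second-Order Cones and Solids of Revolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin, Tian, Deng, Fang and Xing showed that nonconvex quadratic programs over the truncated cone $\{(t,x)\in\mathbb R\times\mathbb R^n \mid \|x\|\leqslant t,\ a\leqslant t\leqslant b\}$, $0\leqslant a<b$, have an exact semidefinite representation. We show that for $n\geqslant 2$ their result leaves little room for extension. If the multiples of one polynomial of degree three are admitted in the objective, then no exact semidefinite representation of any size exists, whichever polynomial is chosen. For sufficiently large $b$, the same holds for every polynomial of degree four and, when $n\geqslant3$, for every polynomial that is not a quadratic modulo $(t^2-\|x\|^2)^3$. We also replace the cone by $\|x\|\leqslant r(t)$, with $r$ positive, continuous and semialgebraic on a compact interval. Quadratic programs are representable over all truncations of this solid if and only if $r$ is piecewise a concave square root of a polynomial of degree at most two.

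**Keywords** Semidefinite representation · Nonconvex quadratic program · Second-order cone · Spectrahedral shadow · Sum of squares

## 1 Introduction

Let $\mathcal F$ be a nonempty compact semialgebraic set, and let $\mathcal V$ be a finite-dimensional space of polynomials containing the constants. We consider the class of problems

$$\min\ f(\xi)\quad\text{s.t.}\quad \xi\in\mathcal F,\qquad\text{where } f\in\mathcal V. \tag{1}$$

If $v$ is a vector of basis polynomials of $\mathcal V$, then (1) amounts to minimizing a linear function over

$$\mathcal M(\mathcal F,\mathcal V)\triangleq\operatorname{conv}\{v(\xi)\mid \xi\in\mathcal F\}.$$

We call $(\mathcal F,\mathcal V)$ *representable* if this set is a spectrahedral shadow, that is, an affine image of the solution set of a linear matrix inequality. This allows any finite number of auxiliary variables and of linear, second-order cone and semidefinite constraints. Asking only for a shadow that gives the correct optimal value for every $f\in\mathcal V$ leads to the same notion, since closures of shadows are shadows [6].

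Let $\mathcal Q$ be the space of polynomials of degree at most two. Sturm and Zhang [14] proved that $(\mathcal F,\mathcal Q)$ is representable when $\mathcal F$ is an ellipsoid with one linear cut. Burer and Anstreicher [3] allowed two parallel cuts, and Burer and Yang [4] any number of non-intersecting cuts. Jin et al. [9, Theorem 2] proved representability for

$$\mathcal F[a,b]\triangleq\{(t,x)\in\mathbb R\times\mathbb R^n\mid \|x\|\leqslant t,\ a\leqslant t\leqslant b\},\qquad 0\leqslant a<b.$$

Terms of higher degree can sometimes be accommodated as well. Zhou et al. [15] add multiples of $\|x\|^3$ and $\|x\|^4$ to an unconstrained quadratic and characterize when a semidefinite relaxation of that problem is tight.

On the negative side, Scheiderer [13] found the first convex semialgebraic sets that are not shadows, and Fawzi [5] simplified his method. Bodirsky, Kummer and Thom [2] proved that the copositive cones of order at least five are not shadows. Nishijima [10] extended this to symmetric cones of rank at least five. These results do not cover a single truncated second-order cone.

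In this paper we ask how far the theorem of [9] survives a change of the objective or of the domain. For every $n\geqslant2$ we prove the following.

- The pair $(\mathcal F[a,b],\mathcal Q+\mathbb Rp)$ is not representable for any polynomial $p$ of degree three. Theorem 1 also treats higher degrees, for large $b$ and outside an explicit exceptional family.
- For a positive, continuous, semialgebraic profile $r$, quadratic programs are representable over all truncations of $\|x\|\leqslant r(t)$ exactly when $r$ consists of finitely many concave pieces with $r^2$ of degree at most two (Corollary 2). Thus the results of [3, 9], with projective maps and finite unions, already give every such profile.

The failures occur already in three variables and rest on no complexity assumption.

Our proofs rescale nonnegative functions near a point of the rim, where a linear constraint meets the curved boundary. Local rescaling at a generic point is Scheiderer's idea [13], and sums of squares with fractional exponents were used as an obstruction in [2]. Lemma 3 combines the two at a boundary point. The main work is to find suitable test polynomials and to obtain them as limits of functions that are nonnegative on the whole domain.

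Section 2 develops these tools, Sect. 3 proves the two theorems, and Sect. 4 lists the cases left open.

## 2 Notations and Properties

For $m\in\{1,2\}$, let $\Omega_m=\mathbb R\times(0,\infty)^m$, with coordinates $(y,z)$. A *Puiseux polynomial* is a finite real linear combination of functions $y^jz^\alpha$ on $\Omega_m$, where $j\geqslant0$ is an integer and $\alpha\in\mathbb Q^m$. Let $\Sigma$ be the set of sums of squares of Puiseux polynomials. Membership in $\Sigma$ is unaffected by positive scalings of the function or its variables, and by exchanging $z_1$ and $z_2$.

If $f=\sum_j\pi_j^2$, then every exponent of every $\pi_j$ lies in one half of the Newton polytope of $f$ [12]. This extends to Puiseux polynomials by clearing denominators. For standard facts on semialgebraic functions we refer to [1].

### 2.1 Properties of Representable Pairs

**Lemma 1** *Representability of $(\mathcal F,\mathcal V)$ is preserved by:*

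(i) *passing to a subspace of $\mathcal V$ that contains the constants;*

(ii) *passing to the zero set in $\mathcal F$, if nonempty, of an $f\in\mathcal V$ that is nonnegative on $\mathcal F$;*

(iii) *taking finite unions of domains;*

(iv) *for $\mathcal V=\mathcal Q$, applying an invertible projective map whose denominator is positive on $\mathcal F$.*

*Proof* Operation (i) projects $\mathcal M$, and (ii) intersects it with a hyperplane. For (iii), the convex hull of finitely many compact shadows is a shadow [8]. In (iv), a map with denominator $\ell$ pulls $\mathcal Q$ back to $\mathcal Q/\ell^2$. The two sets $\mathcal M$ are therefore bases of linearly isomorphic cones, and a cone with a compact base is a shadow exactly when the base is. □

The next lemma is known [7, 13]. We recall the proof given in [5].

**Lemma 2** *If $(\mathcal F,\mathcal V)$ is representable, there is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $\mathcal F$ such that every $f\in\mathcal V$ that is nonnegative on $\mathcal F$ is a sum of squares of elements of $\mathcal U$.*

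*Proof* Write $\mathcal M=\{\pi(w)\mid M(w)\succeq0\}$ with $\pi$ and $M$ affine. After restricting to the affine hull of the solution set and removing a common kernel, the inequality is strictly feasible. Choose $w(\xi)$ semialgebraically with $M(w(\xi))\succeq0$ and $\pi(w(\xi))=v(\xi)$.

If $f=c^Tv\geqslant0$ on $\mathcal F$, conic duality gives $B\succeq0$ and $\beta\geqslant0$ with $c^T\pi(w)=\operatorname{tr}(BM(w))+\beta$ for all $w$. Hence

$$f(\xi)=\|B^{1/2}M(w(\xi))^{1/2}\|_F^2+\beta .$$

Let $\mathcal U$ be spanned by $1$ and the entries of $M(w(\xi))^{1/2}$. □

We need the analytic Abhyankar–Jung theorem [11, Proposition 2.1]. It concerns a monic polynomial whose coefficients are convergent complex power series in $X_1,\dots,X_l$. If its discriminant is a unit times a monomial in $X_1,\dots,X_m$, then for some $d$ its roots are convergent power series in $X_1^{1/d},\dots,X_m^{1/d},X_{m+1},\dots,X_l$.

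**Lemma 3** *Let $(\mathcal F,\mathcal V)$ be representable. Let $\chi:J\times(0,\nu)^m\to\mathcal F$ be semialgebraic, where $J$ is an open interval and $m\in\{1,2\}$. Then there exist $y_0\in J$ and an integer $K_0$ with the following property.*

*Let $w_0,\dots,w_m$ be positive integers, with $w_2>K_0w_1$ if $m=2$. Suppose that $f_\lambda\in\mathcal V$ is nonnegative on $\mathcal F$ for small $\lambda>0$, and that*

$$f_\lambda\big(\chi(y_0+\lambda^{w_0}y,\lambda^{w_1}z_1,\dots,\lambda^{w_m}z_m)\big)\longrightarrow f(y,z)\qquad(\lambda\downarrow0) \tag{2}$$

*for every $(y,z)\in\Omega_m$. Then $f\in\Sigma$.*

*Proof* We treat $m=2$. For $m=1$, omit the variables $z_2$ and $s$ below.

Compose a basis of $\mathcal U$ with $\chi$. The resulting functions are semialgebraic, so they are roots of one nonzero squarefree polynomial $A(y,z,\cdot)$. They are continuous off the zero set of a nonzero polynomial $B(y,z)$. Let $\Delta\neq0$ be the product of $B$, the leading coefficient $A_0$ of $A$, and the discriminant of $A$.

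Take $K_0>\deg\Delta$ and substitute $z_2=z_1^{K_0}s$. Then $\Delta$ becomes a monomial in $(z_1,s)$ times a polynomial $\Delta_1$ with $\Delta_1(y,0,0)\not\equiv0$. Choose $y_0\in J$ with $\Delta_1(y_0,0,0)\neq0$. Near $(y_0,0,0)$, each of the three factors of $\Delta$ is a unit times a monomial in $(z_1,s)$.

Apply the Abhyankar–Jung theorem to the monic polynomial whose roots are $A_0$ times those of $A$. On a small box with $z_1,s>0$, the roots are distinct and our functions are continuous, so each function follows a single root. Consequently, on this box every element of $\mathcal U\circ\chi$ is a real convergent series in $y-y_0$, $z_1^{1/d}$, $s^{1/d}$, divided by a monomial in $(z_1,s)$.

Give $y-y_0$, $z_1$, $s$ the positive weights $w_0$, $w_1$, $w_2-K_0w_1$. The terms of least weight in a nonzero series form a Puiseux polynomial in $(y-y_0,z)$, called its initial form. By Gaussian elimination, our space of series has a basis whose initial forms are linearly independent.

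Rescale each basis element as in (2), and divide it by $\lambda$ raised to its least weight. This gives a vector $\varphi_\lambda(y,z)$ that converges pointwise on $\Omega_m$ to the vector $\varphi_0(y,z)$ of initial forms. By Lemma 2 there are matrices $G_\lambda\succeq0$ such that, at each point and for small $\lambda$, the left side of (2) equals $\varphi_\lambda^TG_\lambda\varphi_\lambda$.

Choose finitely many points at which the values of $\varphi_0$ form a basis. Summing (2) over these points shows that $\operatorname{tr}(G_\lambda M_\lambda)$ is bounded, where $M_\lambda$ tends to a positive definite matrix. Thus $G_\lambda$ has a limit point $G\succeq0$, and $f=\varphi_0^TG\varphi_0\in\Sigma$. □

### 2.2 Some Useful Polynomials

Define

$$\begin{aligned}
f_1(y,z)&\triangleq3(z-y)^2+2z^3-2y^3+3y^4,\\
q(y,z_1,z_2)&\triangleq(z_2-y)^2+z_1(9z_1-8y+3z_2)+z_1+z_2,\\
f_2(y,z_1,z_2)&\triangleq q(y,z_1,z_2)+z_1y^2,\\
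f_3(y,z)&\triangleq y^2+z(z^2-y^2)+(z^2-y^2)^2.
\end{aligned}$$

**Lemma 4** *The polynomials $f_1,f_2,f_3$ are nonnegative when $y\in\mathbb R$ and $z,z_1,z_2\geqslant0$. None of them belongs to $\Sigma$.*

*Proof* For $f_1$: When $y\leqslant0$, all four terms are nonnegative. When $y\geqslant0$, use the identity

$$f_1=3(z-y+y^2)^2+2(z-y)^2(z+2y).$$

Suppose $f_1=\sum_j\pi_j^2$. Half of the Newton polygon has vertices $(1,0)$, $(2,0)$, $(0,3/2)$ and $(0,1)$. Hence each $\pi_j$ equals $c_1y+c_2y^2+c_3z$ plus terms in which $z$ has a positive nonintegral exponent.

On the curve $z=y-y^2$, $y\downarrow0$, the identity gives $f_1=O(y^5)$, so $\pi_j=O(y^{5/2})$. The terms with nonintegral exponents contribute only nonintegral powers of $y$. Therefore $c_1=-c_3$ and $c_2=c_3$, which gives $\pi_j(1,0)=0$ for all $j$. This contradicts $f_1(1,0)=4$.

For $f_2$: Let $z_1>0$ and $w=\sqrt{1+z_2/z_1}\geqslant1$. Expansion gives

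$$f_2=(4z_1+z_2-z_1w-y)^2+z_1(y-w)^2+2z_1^2(w-1)^3\geqslant0,$$

and the case $z_1=0$ follows by continuity.

Suppose $f_2\in\Sigma$. Then $f_2=\|y\alpha+\beta\|^2$ for vectors $\alpha,\beta$ of Puiseux polynomials in $z_1,z_2$, with

$$\|\alpha\|^2=1+z_1,\qquad \alpha^T\beta=-4z_1-z_2,\qquad \|\beta\|^2=9z_1^2+3z_1z_2+z_2^2+z_1+z_2.$$

Thus $\alpha$ does not involve $z_2$. The monomials of $\beta$ have nonnegative exponents and total degree in $[1/2,1]$. The coefficient of $z_2$ in $\beta$ is a constant unit vector $e_1$, and $\alpha^Te_1=-1$. It follows that $\|\alpha+e_1\|^2=z_1$, so $\alpha=-e_1+\sqrt{z_1}\,e_2$ for a constant unit vector $e_2\perp e_1$.

Put $\phi=-e_2^T\beta$. Then $e_1^T\beta=4z_1+z_2-\sqrt{z_1}\,\phi$. The degree bounds on $\beta$ force $\phi$ to be homogeneous of degree $1/2$. By Bessel's inequality,

$$(4z_1+z_2-\sqrt{z_1}\,\phi)^2+\phi^2\leqslant(9z_1^2+3z_1z_2+z_2^2)+(z_1+z_2).$$

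Scaling $z$ to zero and to infinity shows that this inequality holds separately in degrees one and two. Hence

$$4+s-\sqrt{9+3s+s^2}\leqslant\phi(1,s)\leqslant\sqrt{1+s}\qquad(s>0).$$

Both bounds are $1+s/2+O(s^2)$ as $s\downarrow0$. This is impossible, because $\phi(1,s)$ is a finite sum of powers with exponents at most $1/2$.

For $f_3$: Put $w=z^2-y^2$. If $w\geqslant0$, all terms are nonnegative. Otherwise $z<|y|$, and $f_3\geqslant y^2-|yw|+w^2\geqslant0$.

Suppose $f_3=\sum_j\pi_j^2$. The part of $\pi_j$ of total degree $3/2$ has the form $z^{1/2}(c_jz+d_jy)$. Since $f_3(\pm z,z)=z^2$, each $\pi_j(\pm z,z)$ is a multiple of $z$. Thus $c_j\pm d_j=0$, and $c_j=0$. But $f_3(0,z)=z^3+z^4$ requires $\sum_jc_j^2=1$. □

We next transfer $f_1$ to the unit circle. For $u\in\mathbb R^2$ and $\eta>0$, set

$$Y=\frac{u_2}{\eta},\qquad W=\frac{2(1-u_1)}{\eta^2},\qquad E_\eta(u,Z)\triangleq3(Z-Y)^2-2YW+(3+\eta)W^2. \tag{3}$$

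The function $E_\eta$ is a quadratic polynomial in $(u,Z)$.

**Lemma 5** *Let $R_0\geqslant0$ be a function on an interval $I$ with left endpoint $0$, and suppose $R_0(z)/z^3\to1$ as $z\downarrow0$. Then there are numbers $\delta_\varepsilon$, defined for small $\varepsilon>0$ and tending to zero with $\varepsilon$, such that*

$$E_\eta(u,z/\varepsilon)+2R_0(z)/\varepsilon^3+\delta_\varepsilon\geqslant0$$

*for all $\|u\|=1$, $z\in I$ and $\eta>0$.*

*Proof* On the circle, $W=Y^2+\eta^2W^2/4$ and $|Y|\leqslant1/\eta$. Hence $W^2\geqslant Y^4$ and $-2YW\geqslant-2Y^3-\eta W^2/2$. With $Z=z/\varepsilon$, Lemma 4 gives

$$E_\eta(u,Z)\geqslant3(Z-Y)^2-2Y^3+3Y^4\geqslant-2Z^3.$$

For $Z\geqslant1$ the middle expression is nonnegative. Indeed, $3Y^4-2Y^3$ is at least $-1/16$, and it is negative only for $0<Y<2/3$, where $3(Z-Y)^2\geqslant1/3$. It therefore suffices to take $\delta_\varepsilon=2\sup_{0<z\leqslant\varepsilon}|R_0(z)/z^3-1|$. □

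## 3 Extensions of the Problem with One Second-Order Cone Constraint

Both proofs in this section reduce to $n=2$ and parametrize the unit circle by

$$c(y)=\frac{(1-y^2,\ 2y)}{1+y^2}.$$

Once Lemma 3 has supplied $y_0$, we rotate the $x$-plane so that $c(y_0)=e\triangleq(1,0)$. With $\omega=2/(1+y_0^2)$, the point $u=c(y_0+\eta y)$ has polar angle $\omega\eta y+O(\eta^2)$. At this point the quantities in (3) satisfy

$$Y\to\omega y,\qquad W\to\omega^2y^2\qquad(\eta\downarrow0). \tag{4}$$

The first theorem enlarges the class of objectives. Let $g\triangleq t^2-\|x\|^2$, and let $\mathcal L[a,b]$ be the lateral surface $\mathcal F[a,b]\cap\{g=0\}$. Given a polynomial $p$ of degree at least three, delete its terms of degree at most two. The *order* of $p$ is the largest $i$ such that $g^i$ divides what remains.

**Theorem 1** *Let $n\geqslant2$, and let $p(t,x)$ be a polynomial of degree at least three and of order $i$. Assume one of the following:*

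(i) *$i=0$;*

(ii) *$i=1$;*

(iii) *$i=2$, and either $n\geqslant3$ or $\deg p=4$.*

*Then there exists $b_0\geqslant0$ such that $(\mathcal F[a,b],\mathcal Q+\mathbb Rp)$ is not representable whenever $b>b_0$ and $0\leqslant a<b$. In case (i), the same holds for $\mathcal L[a,b]$. If $p$ is a homogeneous polynomial plus an element of $\mathcal Q$, one can take $b_0=0$.*

*Proof* Put $\mathcal V=\mathcal Q+\mathbb Rp$. We may assume that $p$ has no terms of degree at most two, so $p=g^ih$ with $g\nmid h$.

We first choose $b_0$. A form that vanishes at all points $(1,u)$ with $\|u\|=1$ is divisible by $g$. Hence there is a largest $k$ for which the homogeneous component $h_k$ does not vanish at all these points. We have $k\geqslant3$ if $i=0$, and $k\geqslant1$ if $i=1$. Choose a unit vector $u^*$ and a compact neighborhood $N$ of it in the sphere on which $h_k(1,u)\neq0$. For $u\in N$, let

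$$\psi(\tau)=\frac{h(b\tau,b\tau u)}{b^kh_k(1,u)}.$$

This polynomial has degree $k$. As $b\to\infty$, its coefficients tend to those of $\tau^k$, uniformly on $N$.

Write square brackets for divided differences. For large $b$, all $u\in N$ and all $\tau\in[0,1]$, we claim that

$$\begin{aligned}
&\psi[1,1,1,\tau]>0&&\text{if } i=0,\\
&\psi'(1)>0\ \text{ and }\ \tau\,\psi[1,\tau]\leqslant\psi'(1)&&\text{if } i=1,\\
&\psi(1)>0\ \text{ and }\ \tau^2\psi(\tau)\leqslant\psi(1)&&\text{if } i=2.
\end{aligned} \tag{5}$$

To see this, consider in the respective cases $\psi[1,1,1,\tau]$, the derivative of $\tau\psi[1,\tau]$, and $(\tau^2\psi)[1,\tau]$. For $\psi=\tau^k$, each is at least $1$ on $[0,1]$. It stays positive under small changes of the coefficients, which gives (5). If $p$ is homogeneous, then $\psi=\tau^k$ for every $b>0$.

Fix such a $b$ and any $0\leqslant a<b$, and suppose that representability holds.

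We next reduce to $n=2$. Consider a subspace

$$x=t\bar u+\gamma Ox',\qquad x'\in\mathbb R^2,$$

where $O$ has orthonormal columns, $O^T\bar u=0$, $\gamma>0$ and $\|\bar u\|^2+\gamma^2=1$. On it, $g=\gamma^2(t^2-\|x'\|^2)$, so the section of our domain is the corresponding domain with $n=2$. The squared distance to the subspace belongs to $\mathcal Q$, so the section is representable by Lemma 1(ii).

If $i\leqslant1$ or $\deg p=4$, take $\bar u=0$ and let the range of $O$ contain $u^*$. Otherwise $n\geqslant3$, and we take $\bar u=\sqrt{1-\gamma^2}\,u^*$ with $\gamma$ small. In both cases the new unit circle contains an arc $c(J)$ corresponding to points of $N$.

Keep the names $x,p,h$ on the section. In case (iii) we may also assume

$$|h(t,tu)-h(t,tu')|\leqslant|h(b,bu')|\,\|u-u'\| \tag{6}$$

for $0\leqslant t\leqslant b$, $\|u\|\leqslant1$ and $u'\in c(J)$. If $\deg p=4$, this holds because $h$ is constant. Otherwise it holds for small $\gamma$: restriction multiplies the Lipschitz constant of the original $h(t,t\,\cdot)$ by $\gamma$, while $|h(b,b\,\cdot)|$ is bounded away from zero on $N$.

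For $t>0$, use the coordinates

$$\tau=t/b,\qquad z=b/t-1,\qquad u=x/t,\qquad\sigma=1-\|u\|^2.$$

If $G$ is a polynomial of degree at most two in $(z,u)$, then $t^2G\in\mathcal Q$. Nonnegativity at $t=0$ will always follow by continuity.

Apply Lemma 3 with the chart

$$\chi(y,z,\sigma)=\frac{b}{1+z}\big(1,\ \sqrt{1-\sigma}\,c(y)\big).$$

In case (i), we set $\sigma=0$, take $m=1$ and work on $\mathcal L[a,b]$. This suffices for $\mathcal F[a,b]$ too, by Lemma 1(ii). In the other cases, $m=2$ and we work on $\mathcal F[a,b]$.

Rotate so that $c(y_0)=e$. Multiply $p$ by a nonzero constant so that $h(t,te)=\psi(\tau)$, with $\psi$ satisfying (5). Below, $C$ denotes a constant independent of $\lambda$.

**For case (i):** Let $\theta$ be the second-order Taylor polynomial of $\psi$ at $1$, and define

$$R(z,u)=\frac{\theta(\tau)-p(t,tu)}{\tau^2\,\psi[1,1,1,1]}.$$

Then $t^2R\in\mathcal V$. By (5), the function

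$$R_0(z)\triangleq R(z,e)=z^3\,\frac{\tau\,\psi[1,1,1,\tau]}{\psi[1,1,1,1]}$$

satisfies the hypotheses of Lemma 5. Since $p(t,tu)/t^2$ is a polynomial, on the circle we have

$$|R(z,u)-R_0(z)|\leqslant C\|u-e\|=C\eta\sqrt W\leqslant C\eta(1+W).$$

Take $\varepsilon=\lambda$ and $\eta=\lambda^4$. By Lemma 5,

$$G_\lambda=E_\eta(u,z/\varepsilon)+2R(z,u)/\varepsilon^3+\delta_\varepsilon+2C\lambda(1+W)$$

is nonnegative on the lateral surface. Also $t^2G_\lambda\in\mathcal V$. By (4), the value of $t^2G_\lambda$ at $\chi(y_0+\eta y,\varepsilon z_1,0)$ tends to $b^2f_1(\omega y,z_1)$. This contradicts Lemmas 3 and 4.

**For cases (ii) and (iii):** Choose an integer $K\geqslant\max\{4,K_0+1\}$. For $0<\lambda<1$, put

$$\varepsilon=\lambda^2,\qquad\eta=\lambda^K,\qquad\zeta=\lambda^{2K-1}.$$

These scales satisfy

$$\eta^2/\zeta=\zeta\varepsilon/\eta^2=\lambda,\qquad\zeta/(\varepsilon\eta)\leqslant\lambda. \tag{7}$$

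Let $D=\|u-e\|^2$, so that $\sigma+D=2(1-u_1)$. The functions

$$Y=u_2/\eta,\qquad Z=z/\varepsilon,\qquad P=(\sigma+D)/\zeta$$

are affine in $(z,u)$. On the domain, $Z,P\geqslant0$ and

$$0\leqslant\sigma\leqslant\zeta P,\qquad\eta|Y|\leqslant\sqrt D\leqslant\eta(|Y|+P). \tag{8}$$

At the rescaled point $\chi(y_0+\eta y,\varepsilon z_1,\zeta z_2)$, we have

$$Y\to\omega y,\qquad D/\eta^2\to\omega^2y^2,\qquad Z=z_1,\qquad P\to z_2. \tag{9}$$

The weights $(K,2,2K-1)$ are admissible in Lemma 3.

**In case (ii),** define

$$\kappa(z,u)=\frac{\psi(1)-h(t,tu)}{\psi'(1)},\qquad T=\frac{z(\sigma+D)-\sigma\kappa}{\varepsilon\eta^2}.$$

Then $t^2T\in\mathcal V$. By (5),

$$\kappa(z,e)=z\,\tau\psi[1,\tau]/\psi'(1)\leqslant z.$$

Moreover, $\kappa(z,e)=z+O(z^2)$ and $|\kappa(z,u)-\kappa(z,e)|\leqslant C\sqrt D$. From (7) and (8),

$$T\geqslant ZY^2-\frac{C\sigma\sqrt D}{\varepsilon\eta^2}\geqslant ZY^2-2C\lambda(Y^2+P^2).$$

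Consequently,

$$G_\lambda\triangleq q(Y,Z,P)+T+2C\lambda(Y^2+P^2)\geqslant f_2(Y,Z,P)\geqslant0.$$

At the rescaled point, $z-\kappa=O(\varepsilon^2+\eta)$, so (7) gives $T=ZD/\eta^2+O(\lambda)$. By (9), the functions $t^2G_\lambda\in\mathcal V$ have the limit $b^2f_2(\omega y,z_1,z_2)$. This contradicts Lemmas 3 and 4.

**In case (iii),** define

$$\kappa(z,u)=\frac{\tau^2h(t,tu)}{\psi(1)},\qquad T=\frac{(\sigma+D)^2-\sigma^2\kappa}{2\zeta\eta^2}.$$

Again $t^2T\in\mathcal V$. By (5) and (6), $\kappa\leqslant1+\sqrt D$. Since $\sigma\leqslant2(1-\|u\|)\leqslant2\sqrt D$,

$$T\geqslant\frac{D^2+2\sigma D-\sigma^2\sqrt D}{2\zeta\eta^2}\geqslant\frac{D^2}{2\zeta\eta^2}\geqslant0. \tag{10}$$

We claim that

$$G_\lambda\triangleq q(Y,P,Z)+\frac{T}{1-\lambda}+4\sqrt\lambda\,(Y^2+T)\geqslant0.$$

If $Y\leqslant P$, each summand in the definition of $q(Y,P,Z)$ is nonnegative, and the claim follows.

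Suppose $Y>P$, and put $P'=(\sigma+D/2)/\zeta$. By (7) and (8), $\sigma\leqslant\zeta Y\leqslant\lambda\sqrt D$. The first two bounds in (10) then give, respectively,

$$T\geqslant(1-\lambda)P'Y^2,\qquad(P-P')^2=\frac{D^2}{4\zeta^2}\leqslant\lambda T.$$

Since $P\geqslant P'\geqslant0$,

$$q(Y,P,Z)-q(Y,P',Z)\geqslant-8Y(P-P')\geqslant-4\sqrt\lambda\,(Y^2+T).$$

Hence $G_\lambda\geqslant f_2(Y,P',Z)\geqslant0$, which proves the claim.

At the rescaled point, $1-\kappa=O(\varepsilon+\eta)$, so (7) gives $T=z_2D/\eta^2+O(\lambda)$. By (9), the functions $t^2G_\lambda\in\mathcal V$ have the limit $b^2f_2(\omega y,z_2,z_1)$. This contradicts Lemmas 3 and 4 and completes the proof. □

**Corollary 1** *Let $n\geqslant2$.*

(i) *Let $0\leqslant a<b$ and $\mathcal V\supseteq\mathcal Q$. If $\mathcal V$ contains a polynomial of degree three, then $(\mathcal F[a,b],\mathcal V)$ is not representable. If $\mathcal V$ is invariant under translations, then this pair is representable if and only if $\mathcal V=\mathcal Q$.*

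(ii) *For any polynomial $p$, the pair $(\mathcal L[a,b],\mathcal Q+\mathbb Rp)$ is representable for all $0\leqslant a<b$ if and only if $p$ agrees with an element of $\mathcal Q$ on the surface $\|x\|=t$.*

*Proof* A cubic has order at most one and is a form plus an element of $\mathcal Q$. Theorem 1 and Lemma 1(i) give the first assertion. A translation-invariant space is closed under differentiation, so it contains a cubic if it properly contains $\mathcal Q$. The pair with $\mathcal V=\mathcal Q$ is representable by [9].

In (ii), sufficiency follows from [9] and Lemma 1(ii). A polynomial that agrees with no element of $\mathcal Q$ on the surface has degree at least three and order zero, so Theorem 1(i) gives necessity. □

**Remark 1** Theorem 1 covers every polynomial of degree three or four, and also every polynomial of degree five when $n\geqslant3$. The representation is allowed to depend on $p$ in any way. For example, none exists for the objectives $f(t,x)+\beta t^3$, with $f\in\mathcal Q$ and $\beta\in\mathbb R$, over $\mathcal F[0,1]\subset\mathbb R^3$.

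The second theorem keeps the objective quadratic and changes the domain. For real $a<b$ and a positive, continuous, semialgebraic function $r$ on $[a,b]$, let

$$\mathcal F_r[a,b]\triangleq\{(t,x)\in\mathbb R\times\mathbb R^n\mid\|x\|\leqslant r(t),\ a\leqslant t\leqslant b\},\qquad\rho\triangleq r^2.$$

**Theorem 2** *Let $n\geqslant2$, and let $r$ be as above.*

(i) *If $\rho$ is a polynomial of degree at most two and $r$ is concave, then $(\mathcal F_r[a,b],\mathcal Q)$ is representable.*

(ii) *If $\rho$ is a polynomial of degree at most two and $r$ is not concave, then it is not representable.*

(iii) *If $\rho$ is of class $C^3$ and $\rho'''$ has no zero in $[a,b]$, then it is not representable.*

*Proof* If $\rho=\alpha t^2+2\beta t+\gamma$, then $r''=(\alpha\gamma-\beta^2)/r^3$ has constant sign.

**For case (i):** This case follows from [3, 9]. Concavity means $\beta^2\geqslant\alpha\gamma$, so $\rho=\ell_1\ell_2$ for affine functions $\ell_1,\ell_2$ that are positive on $[a,b]$. If they are linearly independent, the projective map

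$$(t,x)\mapsto\frac{(\ell_1-\ell_2,\ 2x)}{\ell_1+\ell_2}$$

takes the domain to a ball with two parallel cuts, and [3] applies by Lemma 1(iv).

Otherwise $r$ is affine, and the domain is a truncated cone or a cylinder. The map $(t,x)\mapsto(1/t,x/t)$ shows that these are projectively equivalent, so [9] applies.

In the other two cases, suppose that the pair is representable. By Lemma 1(ii) we may assume $n=2$. In case (iii), reflect $t$ if necessary so that $\rho'''>0$. Put $z=b-t$, apply Lemma 3 with

$$\chi(y,z)=\big(b-z,\ r(b-z)\,c(y)\big),$$

and rotate so that $c(y_0)=e$. In case (ii) we apply that lemma on the surface $\|x\|^2=\rho(t)$, which is representable by Lemma 1(ii).

**For case (ii):** Let $L(t)=r(b)+r'(b)(t-b)$. Then $\rho-L^2=\mu^2z^2$, where $\mu=\sqrt{r(b)r''(b)}>0$. Define the affine functions

$$Y=\frac{x_2}{\lambda},\qquad Z=\frac{\mu z}{\lambda},\qquad W=\frac{2r(b)(x_1-L)}{\lambda^2},\qquad A=\frac{x_1+L}{2r(b)}.$$

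On the surface, $AW=Z^2-Y^2$ and $|A|\leqslant C$. Hence the quadratic $G_\lambda=Y^2+ZW+W^2$ satisfies

$$G_\lambda=Z^2+ZW+W^2-AW\geqslant\tfrac12(Z^2+W^2)-C|W|.$$

It can be negative only where $Z,|W|\leqslant2C$. At such points $z=O(\lambda)$ and $x_1-L=O(\lambda^2)$, so $A>0$ for small $\lambda$. But then either $W\geqslant0$ or $Z<|Y|$, and both alternatives give $G_\lambda\geqslant0$. Thus $G_\lambda$ is nonnegative on the whole surface.

At $\chi(y_0+\lambda y,\lambda z_1)$ we have $A\to1$, $Y\to r(b)\omega y$ and $Z=\mu z_1$. Therefore $G_\lambda\to f_3(r(b)\omega y,\mu z_1)$, which contradicts Lemmas 3 and 4.

**For case (iii):** Let $\theta$ be the second-order Taylor polynomial of $\rho$ at $b$, and let $c_0=\rho'''(b)/6$. By Taylor's theorem, $R_0(z)=(\theta(t)-\rho(t))/c_0$ satisfies the hypotheses of Lemma 5. Take $\eta=\lambda$, $\varepsilon=\lambda^5$ and $Z=z/\varepsilon$.

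Given $(t,x)\in\mathcal F_r[a,b]$, put $d=\rho(t)-\|x\|^2\geqslant0$ and choose a unit vector $u$ with $x=\|x\|u$. Since $r$ is positive and Lipschitz, $\|x/r(b)-u\|=O(z+d)$ uniformly. On bounded sets of $u$, the gradient of $E_\eta$ in $u$ is $O(\lambda^{-4}(1+Z))$. Hence

$$E_\eta(x/r(b),Z)\geqslant E_\eta(u,Z)-C\lambda^{-4}(1+Z)(z+d).$$

Consider the quadratic

$$G_\lambda=E_\eta(x/r(b),Z)+\frac{2(\theta(t)-\|x\|^2)}{c_0\varepsilon^3}+\delta_\varepsilon+2C\lambda(1+Z^2).$$

We have $\theta-\|x\|^2=c_0R_0+d$ and $\lambda^{-4}(1+Z)z\leqslant2\lambda(1+Z^2)$. Lemma 5 therefore gives

$$G_\lambda\geqslant d\left(\frac{2}{c_0\lambda^{15}}-C\lambda^{-4}(1+Z)\right).$$

The right side is nonnegative for small $\lambda$, because $Z\leqslant(b-a)\lambda^{-5}$.

At $\chi(y_0+\eta y,\varepsilon z_1)$ we have $x/r(b)=c(y_0+\eta y)+O(\lambda^5)$. By (4), $G_\lambda\to f_1(\omega y,z_1)$. This contradicts Lemmas 3 and 4. □

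**Corollary 2** *Let $n\geqslant2$, and let $r$ be positive, continuous and semialgebraic on a compact interval $I$. Then $(\mathcal F_r[a,b],\mathcal Q)$ is representable for all $a<b$ in $I$ if and only if $I$ is a finite union of closed intervals on each of which $r$ is concave and $r^2$ is a polynomial of degree at most two.*

*Proof* Sufficiency follows from Theorem 2(i) and Lemma 1(iii).

For necessity, remove finitely many points from $I$ so that, on each remaining interval, $\rho$ is $C^3$ and $\rho'''$ is either identically zero or nowhere zero. This is possible because $\rho$ is semialgebraic. Theorem 2(iii) excludes the second alternative, and Theorem 2(ii) then forces concavity. □

**Remark 2** The cone of [9] lies exactly at a threshold. For $n\geqslant2$ and $\delta>-1$, quadratic programs over

$$\|x\|^2\leqslant t^2+\delta,\qquad1\leqslant t\leqslant2$$

are representable if and only if $\delta\leqslant0$.

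Arbitrarily small convex perturbations can also destroy representability. For $0<\delta<1/4$, the set defined by $\|x\|\leqslant t-\delta t^2$ and $1\leqslant t\leqslant2$ is convex and can itself be described by second-order cone constraints. Here $\rho'''=-12\delta(1-2\delta t)<0$, so Theorem 2(iii) applies.

## 4 Concluding Remarks

For $n\geqslant2$, the representation of [9] cannot be extended to any class of objectives that contains the quadratics and a cubic. Among solids of revolution with a positive, continuous, semialgebraic profile, it extends to all truncations only for finite unions of convex quadric pieces.

Some cases remain open. Theorem 1 does not treat polynomials of order at least three, the simplest being $(t^2-\|x\|^2)^3$. When $n=2$, it also omits polynomials of order two and degree at least five. For nonhomogeneous additions it may require $b$ to be large. Theorem 2 does not decide every individual truncation of a nonquadric profile, for instance one on which $\rho'''$ changes sign. Finally, our results concern exact representations and give no bound on the size of approximate ones.

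## References

[1] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[2] Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312

[3] Burer, S., Anstreicher, K.M.: Second-order-cone constraints for extended trust-region subproblems. SIAM J. Optim. **23**, 432–451 (2013)

[4] Burer, S., Yang, B.: The trust region subproblem with non-intersecting linear constraints. Math. Program. **149**, 253–264 (2015)

[5] Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575

[6] Gouveia, J., Netzer, T.: Positive polynomials and projections of spectrahedra. SIAM J. Optim. **21**, 960–976 (2011)

[7] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[8] Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. **20**, 759–791 (2009)

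[9] Jin, Q., Tian, Y., Deng, Z., Fang, S.-C., Xing, W.: Exact computable representation of some second-order cone constrained quadratic programming problems. J. Oper. Res. Soc. China **1**, 107–134 (2013)

[10] Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725

[11] Parusiński, A., Rond, G.: The Abhyankar–Jung theorem. arXiv:1103.2559

[12] Reznick, B.: Extremal PSD forms with few terms. Duke Math. J. **45**, 363–374 (1978)

[13] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)

[14] Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)

[15] Zhou, J., Liu, X., Nie, J., Tang, X.: A tight SDP relaxation for the cubic-quartic regularization problem. arXiv:2511.00168
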